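# Uniform Confidence Bands of Nearly Optimal Width for Instrumental Variables Models with a Totally Positive First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how narrow a uniform confidence band for a nonparametric instrumental variables regression can be when nothing is assumed about the degree of ill-posedness. The regressor is scalar and the error is sub-Gaussian. The structural function is either monotone, or of bounded variation and Hölder continuous on an interval of interest. The bounds in these conditions are known. We study a band that has finite-sample coverage for every distribution of the regressor and instrument and uses no estimate of that distribution. Suppose the distribution is totally positive. Then, outside a set of small measure, the width of the band is within a power of $\log n$ of the modulus of continuity that limits pointwise inference when the distribution is known. (In the monotone case the function must be continuous, and the measure is the one it generates.) The constants do not depend on the distribution. No completeness, link, sieve stability or first-stage smoothness condition is used, and the degree of ill-posedness may vary from point to point. In the Hölder case, no band has this property if total positivity is weakened to positivity of any finite order.

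**JEL Classification Codes:** C14, C26.

**Key words:** Ill-posed inverse problem, instrumental variables, multiscale test, total positivity, uniform confidence band.

## 1. Introduction

This paper studies the attainable width of a confidence band for $g$ in

$$Y=g(X)+U,\qquad E(U\mid W)=0, \tag{1.1}$$

where $X\in[0,1]$ is a possibly endogenous regressor and $W$ is an instrument. We observe $n\ge3$ independent copies of $(Y,X,W)$. We call the distribution of $(X,W)$ the *design*. It is unknown, it need not have a density, and it need not identify $g$.

Estimators of $g$ were introduced by Newey and Powell (2003), Hall and Horowitz (2005), and Blundell, Chen, and Kristensen (2007), among others. Horowitz and Lee (2010) obtained a uniform band by forming intervals on a grid and interpolating with monotonicity or Lipschitz continuity. Chen and Christensen (2018) derived optimal sup-norm rates and bootstrap bands. Chen, Christensen, and Kankanala (2025) chose the sieve dimension from the data. Babii (2020) and Lob, Singh, and Vijaykumar (2025) constructed bands from Tikhonov-type estimators.

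These bands rest on link, source or stability conditions, which tie the unknown operator to a basis or to the smoothness of $g$. Assumption 3.3 of Horowitz and Lee (2010) is an example. The difficulty of the problem is also summarized by a single degree of ill-posedness, and their Assumption 3.5 makes the variance of the same order at almost every point. Optimality then refers to the worst point and to a class of designs with that degree. This leaves open whether a feasible band can be as narrow, at the point and the design at hand, as knowledge of the design would permit.

This paper shows that it can, up to logarithmic factors and at most points, when the design is totally positive. Total positivity is a qualitative restriction. It holds, for example, in first stages with normal, logistic or exponential errors, whatever the distribution of the instrument. Let $g$ have Hölder smoothness $s\ge1$ on an interval $I$ and bounded variation on $[0,1]$. Under the known bounds of Section 2, we prove that with probability at least $1-n^{-2}$ the width $\Delta_n$ of a single band satisfies

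$$\Delta_n(x)\le C\,\theta^{-s}(\log n)^{s+2}\,\omega_s(x,n^{-1/2}) \tag{1.2}$$

on all but a fraction $\theta$ of $I$. Here $\omega_s$ is the modulus that limits pointwise inference by someone who knows the design and also knows $g$ outside $I$. The constant is the same for all totally positive designs. The result therefore covers discrete instruments, instruments that are informative about only part of the support of $X$, and instruments whose strength changes with $n$. A similar bound holds at every continuous monotone $g$ without any smoothness constant. We also prove that no band satisfies (1.2) under positivity of only finite order.

The natural route to (1.2) would be to estimate the optimal instrument, which requires some control of the first stage. We avoid this by using indicators of intervals as instruments. The construction is not new. It inverts a test in the manner of Anderson and Rubin (1949), with a multiscale statistic of the kind used in regression by Dümbgen (2003) and Davies, Kovac, and Meise (2009), and for moment inequalities by Armstrong and Chan (2016). Multiscale methods for inverse problems have been developed for known operators, with test functions tailored to the operator (Schmidt-Hieber, Munk, and Dümbgen 2013; Proksch, Werner, and Munk 2018; del Álamo and Munk 2019). Our contribution is to show that one fixed family of test functions is nearly optimal for all totally positive operators. The reason is that inversion of such an operator is local in a quantitative sense.

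Section 2 defines the band, and Section 3 states the localization theorem. Section 4 bounds the width. Section 5 treats positivity of finite order. Section 6 allows a multivariate instrument, Section 7 gives an example, and Section 8 concludes. The appendix contains the proofs.

## 2. The Confidence Band

Until Section 6, $W$ is scalar. For $h:[0,1]\to\mathbb R$, define

$$(Th)(w):=E[h(X)\mid W=w],\qquad \|Th\|^2:=E[(Th)(W)^2].$$

Let $\|h\|_V$ be the larger of $\sup|h|$ and the total variation of $h$.

**Assumption 2.1.** *(1) $g$ belongs to a known set $\mathcal G$ whose members satisfy $\|\gamma\|_V\le1$. (2) $E(e^{tU}\mid W)\le e^{2t^2}$ for all real $t$.*

The numerical constants fix the units of $Y$. Given (1), condition (2) holds whenever $|Y|\le1$, as it does for budget shares and binary outcomes.

We use two choices of $\mathcal G$. The set $\mathcal G_\uparrow$ consists of all nondecreasing functions from $[0,1]$ to $[0,1]$. For the other choice, fix a nondegenerate closed interval $I\subset[0,1]$ and a number $s\ge1$. Put $k:=\lceil s\rceil$ and

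$$[\gamma]_s:=\sup_{x\ne y\in I}\frac{|\gamma^{(k-1)}(x)-\gamma^{(k-1)}(y)|}{|x-y|^{s-k+1}},\qquad \mathcal G_s:=\{\gamma:\|\gamma\|_V\le1,\ [\gamma]_s\le1\}.$$

Members of $\mathcal G_s$ need not be continuous outside $I$.

For an interval $B$, let $N_B$ be the number of observations with $W_i\in B$. Define

$$t_n(\gamma):=\max_{B:N_B>0}N_B^{-1/2}\Big|\sum_{i:W_i\in B}[Y_i-\gamma(X_i)]\Big|,\qquad z_\alpha:=\Big[8\log\frac{2(n+1)^2}{\alpha}\Big]^{1/2},$$

where $0<\alpha<1/2$. Let $\hat{\mathcal G}:=\{\gamma\in\mathcal G:t_n(\gamma)\le z_\alpha\}$. The band is

$$\Big[\inf_{\gamma\in\hat{\mathcal G}}\gamma(x),\ \sup_{\gamma\in\hat{\mathcal G}}\gamma(x)\Big],\qquad x\in[0,1]. \tag{2.1}$$

Its width is denoted by $\Delta_n(x)$, which is zero if $\hat{\mathcal G}$ is empty. There is no sieve or regularization parameter to choose. For $\mathcal G_\uparrow$ and $\mathcal G_1$, each endpoint is the value of a linear program.

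**Theorem 2.1.** *Let Assumption 2.1 hold. For every design and every $n$, the band (2.1) contains $g(x)$ for all $x$ with probability at least $1-\alpha$.*

This follows from a union bound. The difficulty lies in the width.

## 3. Total Positivity and Localization

This section states the restriction on the design and its main consequence. For sets of real numbers, $A<A'$ means that every point of $A$ is smaller than every point of $A'$. Intervals may be open, closed, half-open or single points.

**Assumption 3.1.** *For every $r\ge1$ and all intervals $A_1<\dots<A_r$ and $B_1<\dots<B_r$,*

$$\det\big[P(X\in A_i,\ W\in B_j)\big]_{i,j=1}^r\ge0. \tag{3.1}$$

If (3.1) holds for determinants of size at most $r$, we say that the design is *positive of order $r$*. Order 2 is affiliation. It implies the stochastic monotonicity that appears in the monotone instrument condition of Chetverikov and Wilhelm (2017).

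Assumption 3.1 holds whenever the conditional density of $X$ given $W$, with respect to some measure, is a totally positive kernel. The following examples are classical (Karlin 1968).

1. $X=\varphi(\pi(W)+V)$, where $\varphi$ and $\pi$ are unknown nondecreasing functions and $V$ is independent of $W$. The error $V$ may be normal, logistic, Laplace, Gumbel or exponential, or a sum of independent variables of these types. The function $\varphi$ may censor or round.
2. Given $W$, $X$ is a nondecreasing function of a variable in a natural exponential family whose parameter is nondecreasing in $W$.
3. $X$ is generated from $W$ by a Markov chain of such steps.

The assumption is nevertheless a real restriction. Uniform and Student errors, for instance, do not satisfy it in general.

For an interval $B$ with $p(B):=P(W\in B)>0$, define

$$P_Bh:=E[h(X)\mid W\in B],\qquad \|h\|_*:=\sup_B\,p(B)^{1/2}|P_Bh|.$$

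The test in Section 2 detects a departure $h$ from $g$ when $\|h\|_*$ is large. An investigator who knows the design can detect it when $\|Th\|$ is large. The first quantity never exceeds the second and can be much smaller.

Call a continuous function $\phi:[0,1]\to[0,1]$ a *bump* if each set $\{\phi>t\}$ is an interval or is empty. Bumps $\phi_1,\dots,\phi_M$ are *ordered in $Q$* if $\{\phi_1>0\}<\dots<\{\phi_M>0\}$ and these sets lie in $Q$. Write $u_\beta:=\sum_i\beta_i\phi_i$ and $|\beta|:=\max_i|\beta_i|$. Zeros are ignored when sign changes are counted.

**Theorem 3.1.** *Let Assumption 3.1 hold. Let $\varepsilon>0$, let $m\ge\max\{2,\ 2+3\log_2(1/\varepsilon)\}$ be an integer, and put $M=5m$. Suppose that bumps $\phi_1,\dots,\phi_M$ are ordered in a closed interval $Q\subset[0,1]$ and that*

$$\|Tu_\beta\|\ge2M^{3/2}\varepsilon\quad\text{whenever }|\beta|=1. \tag{3.2}$$

*Then there is a $\beta$ with $|\beta|=1$ such that, for every $h$ with $\|h\|_V\le2$ and $\|h\|_*\le\varepsilon$, the function $h+u_\beta$ changes sign at least $m$ times in $Q$.*

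Condition (3.2) says that about $\log(1/\varepsilon)$ local coefficients could be estimated if the design and the rest of $g$ were known. The conclusion concerns any departure $h$ that the test misses. Whatever $h$ does elsewhere, it must cross the small function $-u_\beta$ repeatedly inside $Q$. The crossing points take the place of the grid of Horowitz and Lee (2010), and monotonicity or smoothness controls $h$ between them. They do not have to be located in order to compute the band.

## 4. The Width of the Band

We first state the benchmark. For a convex set $\mathcal F$ containing $g$, define

$$\omega(x,\delta;g,\mathcal F):=\sup\{|\gamma(x)-g(x)|:\gamma\in\mathcal F,\ \|T(\gamma-g)\|\le\delta\}.$$

By convexity,

$$\omega(x,t\delta;g,\mathcal F)\le t\,\omega(x,\delta;g,\mathcal F)\qquad(t\ge1). \tag{4.1}$$

Moduli of this type are standard measures of the difficulty of inference (Donoho 1994; Low 1997; Cai, Low, and Xia 2013). The next result is the usual two-point bound, adapted to (1.1).

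**Theorem 4.1.** *Let Assumption 2.1 hold, with $|Y|\le1$ and $\mathrm{Var}(Y\mid X,W)\ge v>0$. Let $\mathcal F\subset\mathcal G$ be convex and contain $g$. Suppose an interval covers $\gamma(x)$ with probability at least $1-\alpha$ whenever the data have the true design, $|Y|\le1$, and (1.1) holds with $\gamma\in\mathcal F$ in place of $g$. Then its length is at least $c\,\omega(x,n^{-1/2};g,\mathcal F)$ with probability at least $(1-2\alpha)/2$, where $c>0$ depends only on $\alpha$ and $v$.*

The interval in this theorem may depend on the design, on $x$ and on $g$.

In the rest of this section, $C$ depends only on $\alpha$ and, for $\mathcal G_s$, on $s$ and the length $|I|$. Put

$$\delta_n:=n^{-1/2}(\log n)^2.$$

### 4.1. Width under Monotonicity

Write $\omega_\uparrow(x,\delta):=\omega(x,\delta;g,\mathcal G_\uparrow)$, and let $\mu_g$ be the Stieltjes measure of $g$.

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold with $\mathcal G=\mathcal G_\uparrow$, and let $g$ be continuous. For each $\theta\in(0,1)$ there is a nonrandom set $\mathcal E$ with $\mu_g(\mathcal E)\le\theta$ such that, with probability at least $1-n^{-2}$,*

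$$\Delta_n(x)\le C\theta^{-1}(\log n)^2\,\omega_\uparrow(x,\delta_n)\quad\text{for all }x\notin\mathcal E.$$

Thus the band adapts to the design and to the individual function $g$, and it needs no Lipschitz constant. The theorem makes no claim on intervals where $g$ is constant, since they have $\mu_g$-measure zero.

### 4.2. Width under Hölder Continuity

Let $\mathcal G_s^0$ consist of the infinitely differentiable members of $\mathcal G_s$ that vanish outside $I$. Define

$$\omega_s(x,\delta):=\sup\{|u(x)|:u\in\mathcal G_s^0,\ \|Tu\|\le\delta\}.$$

If $2g\in\mathcal G_s$, we may take $\mathcal F=g+\frac12\mathcal G_s^0$ in Theorem 4.1. Under the conditions of that theorem, a multiple of $\omega_s(x,n^{-1/2})$ is then a lower bound even for someone who knows the design and knows $g$ outside $I$.

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold with $\mathcal G=\mathcal G_s$. For each $\theta\in(0,1)$ there is a nonrandom set $\mathcal E$ of Lebesgue measure at most $\theta|I|$ such that, with probability at least $1-n^{-2}$,*

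$$\Delta_n(x)\le C\theta^{-s}(\log n)^s\,\omega_s(x,\delta_n)\quad\text{for all }x\in I\setminus\mathcal E. \tag{4.2}$$

*On the same event, with no exceptional set,*

$$\|\Delta_n\|_{L_p(I)}\le C(\log n)^s\,\|\omega_s(\cdot,\delta_n)\|_{L_p(I)},\qquad1\le p\le\infty, \tag{4.3}$$

*where $p=\infty$ means the supremum over $I$.*

Inequality (1.2) follows from (4.1) and (4.2). For a fixed distribution, the exceptional set can be made null.

**Corollary 4.4.** *Fix a distribution that satisfies the conditions of Theorem 4.3. With probability one, for Lebesgue-almost every $x\in I$,*

$$\Delta_n(x)\le C(\log n)^{3s+2}\,\omega_s(x,n^{-1/2})\quad\text{for all large }n.$$

*Under the conditions of Theorem 4.2, the same holds for $\mu_g$-almost every $x$ with the bound $C(\log n)^6\omega_\uparrow(x,n^{-1/2})$.*

The width can also be bounded through the sieve measure of ill-posedness. For $J>k$, cut $I$ into $J$ equal cells. Let $\rho_J$ be the supremum of $\|u\|_{L_2[0,1]}/\|Tu\|$ over nonzero $u$ in the span of the B-splines of degree $k$ that have these simple knots and are supported in $I$.

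**Corollary 4.5.** *Under the conditions of Theorem 4.3, with probability at least $1-n^{-2}$,*

$$\sup_{x\in I}\Delta_n(x)\le C(\log n)^s\inf_{J>k}\big(J^{-s}+\rho_JJ^{1/2}\delta_n\big).$$

Up to logarithms, this is the usual sum of bias and standard error at the best sieve dimension. Here it holds without a stability condition, and $\rho_J$ involves only the interval of interest. If $\rho_J=O(J^r)$, the bound is $n^{-s/(2s+2r+1)}$ times a power of $\log n$.

### 4.3. Logarithmic Rates

A logarithmic factor matters when the benchmark is itself logarithmic. A more elementary bound covers that case.

**Theorem 4.6.** *Let Assumption 2.1 hold with $\mathcal G$ convex, and let the design be positive of order 2. With probability at least $1-n^{-2}$,*

$$\Delta_n(x)\le2\,\omega\big(x,C(n^{-1}\log n)^{1/3};g,\mathcal G\big)\quad\text{for all }x.$$

Suppose that $\omega(x,\delta;g,\mathcal G)$ has exact order $[\log(1/\delta)]^{-b}$ for some $b\ge0$. Then $\Delta_n(x)$ is within a bounded factor of $\omega(x,n^{-1/2};g,\mathcal G)$. The same band therefore attains logarithmic rates up to constants wherever they occur, and polynomial rates up to logarithms at almost every point.

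*Remark 1.* The band for $\mathcal G_s$ takes $s$ and the bounds in Assumption 2.1 as given. The bands of Chen, Christensen, and Kankanala (2025) adapt to $s$ over a generic class of functions, and they carry smaller logarithmic factors in the mildly ill-posed designs that they cover. The gain here is adaptation to the design and to the point.

## 5. Positivity of Finite Order

This section shows that Assumption 3.1 cannot be replaced by finitely many orders of positivity, even when combined with any finite amount of smoothness of the density. The obstruction applies to every band. Take $I=[0,1]$.

**Theorem 5.1.** *Fix $s\ge1$ and an integer $r\ge2$. There are constants $c,C>0$, a nonzero polynomial $u_0$, and, for all large $n$, a finite set $\mathcal D_n$ of designs on $[0,1]^2$ with the following properties.*

*(1) Each design in $\mathcal D_n$ is positive of order $r$. Its density is at least $c$, and the derivatives of the density of orders $0,\dots,r$ in each argument are bounded by $C$.*

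*(2) Consider any band with coverage at least $1-\alpha$ whenever the design is in $\mathcal D_n$, $g\in\mathcal G_s$ and $|Y|\le1$. There is such a distribution, with $g=0$, for which*

$$\sup_x\omega_s(x,n^{-1/2})\le Cn^{-1/(50r)},$$

*and yet, with probability at least $(1-2\alpha)/2$, the width of the band is at least $|u_0(x)|$ for all $x$.*

## 6. Multivariate Instruments

Now let $W$ be a vector that affects $X$ through an unknown scalar index $\pi(W)$. Let $\mathcal A$ be a known class of measurable sets, with VC dimension at most $d\ge1$, that contains $\{w:\pi(w)\in B\}$ for every interval $B$. For a linear index in $\mathbb R^q$, the slabs form such a class with $d=O(q)$. In the definition of $t_n$, take the maximum over $\mathcal A$. In $z_\alpha$, replace $(n+1)^2$ by $(n+1)^d$.

**Theorem 6.1.** *Theorem 2.1 holds for this band. Suppose also that $X$ and $W$ are independent given $\pi(W)$ and that $(X,\pi(W))$ satisfies Assumption 3.1. Then Theorems 4.2 and 4.3 and Corollary 4.5 hold with $d^{1/2}\delta_n$ in place of $\delta_n$.*

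For a linear index, the dimension of the instrument therefore enters the bounds only through a factor of order $q^{1/2}$.

## 7. An Example with Two Degrees of Ill-Posedness

Let $W$ be uniform on $[0,1]$. Given $W$, let $X'$ be uniform on $[W,1]$. Set $X=X'$ if $X'\le1/2$. Otherwise draw $X$ from the density on $(1/2,1]$ proportional to $e^{xX'}$. The first step has a totally positive kernel, and the second is block diagonal with totally positive blocks. Hence Assumption 3.1 holds.

On $(1/2,1]$, the conditional density of $X$ has derivatives of every order, each bounded uniformly in $w$. Taking high-order differences of B-splines shows that the sieve measure of ill-posedness for splines on $[0,1]$ grows faster than any power of $J$. A rate expressed through that measure is slower than every power of $n$.

Now take $I=[0,1/2]$. For $u\in\mathcal G_s^0$, the function $F(w)=\int_w^1u$ equals $(1-w)(Tu)(w)$. If $\|Tu\|\le\delta\le1$, then $\|F\|_{L_2}\le\delta$ and $[F']_s\le1$. The Gagliardo–Nirenberg inequality gives $\sup|u|\le C\delta^{2s/(2s+3)}$. By (4.1) and (4.3),

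$$\sup_{x\le1/2}\Delta_n(x)\le C(\log n)^{s+2}\,n^{-s/(2s+3)}$$

with probability at least $1-n^{-2}$. The band shrinks at a polynomial rate on the left half of the support, although the problem is severely ill-posed on the right half and $g$ may jump there.

## 8. Conclusions

With a scalar regressor and a totally positive design, a band that never estimates the first stage is nearly as narrow, at most points, as a pointwise interval that knows it. Total positivity thus does the work usually assigned to link, stability and homogeneity conditions, and no finite order of positivity can replace it. We have not determined the smallest possible logarithmic factors. We also do not know whether another band can attain $\omega(x,n^{-1/2};g,\mathcal G)$ up to logarithms at every point.

## Appendix A. Proofs

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use three classical facts (Karlin 1968; Pinkus 2010, Chapters 1–3).

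- **(F1)** Every TN matrix is a limit of matrices whose minors are all positive.
- **(F2)** If $G$ is TN, then $Gy$ has no more sign changes than $y$.
- **(F3)** If a square TN matrix is partitioned with square diagonal blocks $G_{11}$ and $G_{22}$, then $\det G\le\det G_{11}\det G_{22}$.

We also use the fact that a square matrix whose absolute row sums are at most 1 has determinant at most 1 in absolute value.

An *initial segment* is a set $[0,t)$ or $[0,t]$. A function of bounded variation is a uniform limit of step functions obtained by sampling it once in each step. Hence, if $\|h\|_V\le2$ and $L$ is an initial segment, then $h1_L$ is a uniform limit of finite sums

$$\sum_lc_l1_{D_l},\qquad\sum_l|c_l|\le4, \tag{A.1}$$

where the $D_l\subset L$ are initial segments.

Comparison with an alternating function is a classical device in the theory of widths (Pinkus 1985). Step 1 of the proof of Theorem 3.1 uses the checkerboard argument familiar from de Boor, Friedland, and Pinkus (1982). Step 3 uses the maximal-volume idea of Goreinov and Tyrtyshnikov (2001). For other inequalities between products of minors of TN matrices, see Skandera (2004).

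**Lemma A.1.** *Let Assumption 3.1 hold, and let $B_1<\dots<B_q$ be intervals of positive probability.*

*(1) If $\phi_1,\dots,\phi_r$ are nonnegative, have bounded variation, and vanish outside intervals $A_1<\dots<A_r$ respectively, then the matrix $(P_{B_j}\phi_i)$ is TN.*

*(2) If $h$ has bounded variation, the sequence $(P_{B_j}h)_j$ has no more sign changes than $h$.*

*Proof.* Each $\phi_i$ is a uniform limit of nonnegative combinations of indicators of subintervals of $A_i$. Part (1) follows from (3.1) and multilinearity.

If $h$ has $r<\infty$ sign changes, then $[0,1]$ can be cut into $r+1$ intervals $A_i$ on none of which $h$ takes both signs. Thus $h=\sum_i\pm|h|1_{A_i}$, and (2) follows from (1) and (F2). □

**Lemma A.2.** *Let $G$ be a $2m\times2m$ TN matrix with row sums at most 1. Its off-diagonal $m\times m$ blocks satisfy*

$$\det G_{12}\,\det G_{21}\le4^{-m^2}.$$

*Proof.* By (F1) and rescaling, we may assume that all minors are positive. Put $N=2m$, and let $[R;S]$ denote the minor with rows $R$ and columns $S$. For $0\le a,b\le m$, let $S_{ab}$ consist of the first $b$ and the last $a$ columns. Define probability vectors on $\{1,\dots,N\}$ that vanish on $S_{ab}$ and, for $x\notin S_{ab}$, satisfy

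$$r_{ab}(x)\propto[\{m-a,\dots,m+b\};S_{ab}\cup\{x\}]\qquad(a<m),$$

$$l_{ab}(x)\propto[\{m-a+1,\dots,m+b+1\};S_{ab}\cup\{x\}]\qquad(b<m).$$

Expansion along column $x$ shows that each vector is a linear combination of the indicated rows of $G$.

Fix $a,b<m$, and put $i=b+1$ and $j=N-a$. The combinations of rows $m-a,\dots,m+b+1$ that vanish on $S_{ab}$ form a two-dimensional space. It contains

$$r=r_{ab},\qquad l=l_{ab},\qquad r'=r_{a,b+1},\qquad l'=l_{a+1,b}.$$

Since $r'(i)=0<r'(j)$ and $l'(j)=0<l'(i)$, the last two form a basis. All four vectors sum to one, so

$$r=\xi r'+(1-\xi)l',\qquad l=(1-\zeta)r'+\zeta l',$$

where $\xi=r(j)/r'(j)>0$ and $\zeta=l(i)/l'(i)>0$. It follows that

$$r(i)l(j)-r(j)l(i)=(1-\xi-\zeta)\,l'(i)\,r'(j).$$

By the Desnanot–Jacobi identity, the left side is a positive multiple of

$$[\{m-a,\dots,m+b+1\};S_{ab}\cup\{i,j\}]\cdot[\{m-a+1,\dots,m+b\};S_{ab}],$$

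where an empty minor equals 1. Therefore $\xi+\zeta\le1$, and so $\xi\zeta\le1/4$.

Multiply these $m^2$ inequalities. The ratios telescope, and the remaining denominators are at most 1. Hence

$$\prod_{a<m}r_{a0}(N-a)\prod_{b<m}l_{0b}(b+1)\le4^{-m^2}. \tag{A.2}$$

Let $d_a=[\{m-a+1,\dots,m\};S_{a0}]$, so that $d_0=1$ and $d_m=\det G_{12}$. By (F3), the minor that defines $r_{a0}(x)$ is at most $G_{m-a,x}d_a$. The sum of these minors over $x$ is therefore at most $d_a$, and $r_{a0}(N-a)\ge d_{a+1}/d_a$. Thus the first product in (A.2) is at least $\det G_{12}$. By symmetry, the second is at least $\det G_{21}$. □

**Lemma A.3.** *Under the conditions of Theorem 3.1, there are a vector $\beta$ with $|\beta|=1$ and intervals $B_1<\dots<B_M$ of positive probability such that*

$$(-1)^jp(B_j)^{1/2}P_{B_j}u_\beta\ge3\varepsilon,\qquad j=1,\dots,M. \tag{A.3}$$

*Proof.* Since $\|Tu_\beta\|\le|\beta|$, (3.2) forces $\varepsilon<1$. Apply martingale convergence to the $M$ functions $T\phi_i$. This gives a finite partition of $\mathbb R$ into intervals, called cells, with probabilities $p_l>0$, such that the cell means $f_\beta(l)$ of $u_\beta(X)$ satisfy

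$$\|f_\beta\|^2:=\sum_lp_lf_\beta(l)^2\ge M^3\varepsilon^2\quad\text{whenever }|\beta|=1.$$

By Lemma A.1, $f_\beta$ has at most $M-1$ sign changes.

Cut $[0,1]$ into consecutive pieces of lengths $p_lf_\beta(l)^2/\|f_\beta\|^2$. Let $\sigma_\beta$ equal the sign of $f_\beta(l)$ on piece $l$. Let $\tau_j(\beta)$ be the mean of $\sigma_\beta$ over $((j-1)/M,j/M)$. Each $\tau_j$ is odd and continuous on $\{|\beta|=1\}$. By the Borsuk–Ulam theorem, some $\beta$ has $\tau_j+\tau_{j+1}=0$ for all $j<M$.

If $|\tau_1|<1$, then $\sigma_\beta$ changes sign inside each of the $M$ subintervals, which is impossible. After replacing $\beta$ by $-\beta$ if necessary, we therefore have $\tau_j=(-1)^j$. So the cells split into $M$ consecutive runs such that, on run $j$,

$$(-1)^jf_\beta\ge0,\qquad\sum_{l\in\text{run }j}p_lf_\beta(l)^2=\|f_\beta\|^2/M\ge M^2\varepsilon^2. \tag{A.4}$$

Suppose that no block of consecutive cells in run $j$ satisfies (A.3). For $t>0$, the function $(-1)^ju_\beta-t$ is positive on a union of at most $M$ intervals, so it has at most $2M$ sign changes. By Lemma A.1, for all but finitely many $t$, the cells of run $j$ on which $|f_\beta|>t$ form at most $M+1$ blocks. Each block has probability at most $9\varepsilon^2/t^2$. Hence

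$$\sum_{l\in\text{run }j}p_lf_\beta(l)^2\le\varepsilon^2+\int_\varepsilon^12t\,(M+1)\frac{9\varepsilon^2}{t^2}\,dt=\varepsilon^2\big[1+18(M+1)\log(1/\varepsilon)\big].$$

We have $\log(1/\varepsilon)\le M/21$ and $M\ge10$. The right side is therefore less than $M^2\varepsilon^2$, which contradicts (A.4). □

*Proof of Theorem 3.1.* Take $\beta$ and $B_j$ from Lemma A.3. Write $u=u_\beta$ and $P_j=P_{B_j}$.

*Step 1: a lower bound for determinants inside $Q$.* The matrix $G$ with entries $G_{ji}=P_j\phi_i$ is TN and has row sums at most 1. By (A.3), $(-1)^j(G\beta)_j\ge3\varepsilon$.

By (F1), there are matrices $H$ arbitrarily close to $G$ with positive minors. For those close enough, $y=H\beta$ satisfies $(-1)^jy_j\ge\varepsilon$. The $(i,j)$ entry of $H^{-1}$ has sign $(-1)^{i+j}$, so

$$1\ge|\beta_i|=\sum_j|(H^{-1})_{ij}|\,|y_j|\ge\varepsilon\sum_j|(H^{-1})_{ij}|.$$

Thus $\det H\ge\varepsilon^M$, and in the limit $\det G\ge\varepsilon^M$. By (F3), the leading and trailing principal minors of $G$ of order $m$ are both at least $\varepsilon^M$.

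*Step 2: an upper bound for determinants outside $Q$.* Let $L$ and $R$ be the parts of $[0,1]$ to the left and right of $Q$. Put $v_0=1$. For $1\le r\le m$, let $v_r$ be the supremum of $|\det(P_j1_{D_i})|$ over all choices of $r$ rows $j>m$ and $r$ initial segments $D_i\subset L$.

Consider a nonzero determinant of this kind with $r=m$. Ordering and differencing its columns replaces the $D_i$ by intervals $A_1<\dots<A_m$ in $L$. Form the $2m\times2m$ matrix whose rows are $P_1,\dots,P_m$ followed by the chosen rows, and whose columns are

$$1_{A_1},\dots,1_{A_m},\phi_1,\dots,\phi_m.$$

It is TN with row sums at most 1. Its upper right block is the leading principal block of $G$. Lemma A.2 and Step 1 give

$$v_m\le4^{-m^2}\varepsilon^{-5m}\le\kappa^m,\qquad\kappa:=\varepsilon/16,$$

because $4^{-m}\le\varepsilon^6/16$.

*Step 3: replacing $h$ outside $Q$.* Let $r\le m-1$ be the smallest nonnegative integer with $v_{r+1}\le\kappa^{r+1}$. Then $r=0$ or $v_r>\kappa^r$. Choose $r$ rows and segments $D_1,\dots,D_r$ whose determinant is at least $\kappa^r$ in absolute value. Let $h_L$ be the combination of $1_{D_1},\dots,1_{D_r}$ that satisfies $P_jh_L=P_j(h1_L)$ in those rows. If $r=0$, put $h_L=0$.

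For any other row $j>m$, border the chosen matrix with row $j$ and the column $h1_L$. The bordered determinant equals, up to sign, the chosen determinant times $P_j(h1_L-h_L)$. By (A.1), it is at most $4v_{r+1}$ in absolute value. Hence

$$|P_j(h1_L-h_L)|\le4\kappa=\varepsilon/4\qquad(j>m).$$

Reversing the order of both variables gives a function $h_R$, vanishing outside $R$, with

$$|P_j(h1_R-h_R)|\le\varepsilon/4\qquad(j\le4m).$$

Each of $h_L$ and $h_R$ is constant on each of at most $m-1$ intervals and is zero elsewhere.

*Step 4: counting sign changes.* Let $F=h_L+(h+u)1_Q+h_R$. For $m<j\le4m$,

$$|P_jF-P_ju|\le|P_jh|+\varepsilon/2\le\tfrac32\varepsilon\,p(B_j)^{-1/2}.$$

By (A.3), these $3m$ values of $P_jF$ alternate strictly in sign. By Lemma A.1, $F$ alternates strictly in sign at some $3m$ increasing points. At most $m-1$ of them lie in $L$, and at most $m-1$ lie in $R$. At least $m+2$ consecutive ones therefore lie in $Q$, where $F=h+u$. □

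*Proof of Theorem 2.1.* Condition on $W_1,\dots,W_n$. Intervals select at most $(n+1)^2$ subsets of the sample. For each subset, Assumption 2.1(2) implies that the normalized sum of the $U_i$ exceeds $z$ in absolute value with probability at most $2e^{-z^2/8}$. Hence

$$P[t_n(g)>z]\le2(n+1)^2e^{-z^2/8}. \tag{A.5}$$

Take $z=z_\alpha$. □

**Lemma A.4.** *Let Assumption 2.1 hold. There is a constant $C_\alpha\ge1$, depending only on $\alpha$, such that with probability at least $1-n^{-2}$ every $\gamma\in\hat{\mathcal G}$ satisfies*

$$\|\gamma-g\|_*\le\varepsilon_n:=C_\alpha(n^{-1}\log n)^{1/2}.$$

*Proof.* Put $\eta=(n^{-1}\log n)^{1/2}$, and let $\mathbb P_n$ be the empirical measure. By (A.5), $t_n(g)\le C(\log n)^{1/2}$ with probability at least $1-n^{-2}/2$. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) imply that, with probability at least $1-n^{-2}/2$,

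$$|\mathbb P_n(S)-P(S)|\le C\big[\eta P(S)^{1/2}+\eta^2\big]\quad\text{for all rectangles }S\subset[0,1]\times\mathbb R. \tag{A.6}$$

Work on both events. Let $h=\gamma-g$ with $\gamma\in\hat{\mathcal G}$, so that $\|h\|_V\le2$. If $p(B)<\eta^2$, then $p(B)^{1/2}|P_Bh|\le2\eta$. Otherwise (A.6) gives $N_B\le Cnp(B)$, and so

$$|\mathbb P_n[h(X)1_B(W)]|\le n^{-1}N_B^{1/2}[t_n(\gamma)+t_n(g)]\le C\eta\,p(B)^{1/2}.$$

By (A.1) and (A.6), replacing $\mathbb P_n$ by $P$ changes the left side by at most $C\eta\,p(B)^{1/2}$. □

*Proof of Theorem 4.1.* Choose $\gamma\in\mathcal F$ such that $h=\gamma-g$ has $\|Th\|\le n^{-1/2}$ and $|h(x)|$ is at least half the modulus. For $0<t\le v/4$, define $P'$ by

$$\frac{dP'}{dP}=1+t\,(Th)(W)\,\frac{Y-E(Y\mid X,W)}{\mathrm{Var}(Y\mid X,W)}.$$

This is nonnegative and has conditional mean one given $(X,W)$. So $P'$ has the same design as $P$, and $|Y|\le1$ under $P'$. Also $E'(Y\mid W)=T(g+th)(W)$, and $g+th\in\mathcal F$.

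The $\chi^2$ divergence of $P'$ from $P$ is at most $t^2/(nv)$. The total variation distance between the laws of the samples is therefore at most $\frac12(e^{t^2/v}-1)^{1/2}$. Choose $t$ to make this at most $(1-2\alpha)/2$. Then, under $P$, the interval contains both $g(x)$ and $g(x)+th(x)$ with probability at least $(1-2\alpha)/2$. □

The proofs of the width bounds use the following notation. Define the nonrandom envelope

$$e_n(x):=\sup\{|\gamma(x)-g(x)|:\gamma\in\mathcal G,\ \|\gamma-g\|_*\le\varepsilon_n\}.$$

On the event of Lemma A.4, $\Delta_n\le2e_n$, so it suffices to bound $e_n$. Call $h=\gamma-g$ *admissible* if $\gamma$ appears in this supremum.

Let $m$ be the smallest integer that is at least $k$ and is allowed in Theorem 3.1 with $\varepsilon=\varepsilon_n$. In the monotone case take $k=1$. Put $M=5m$ and $\delta=2M^{3/2}\varepsilon_n$. Then $M\le C\log n$ and $n^{-1/2}\le\delta\le C\delta_n$. By (4.1), we may work with $\delta$ in place of $\delta_n$.

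We also need a packing fact.

- **(P)** A subset of an interval with outer Lebesgue measure at least $4M\ell$ contains $M$ points that are at least $2\ell$ apart and at least $\ell$ from the endpoints.

Indeed, $M-1$ intervals of length $4\ell$ and two of length $\ell$ cannot cover the set, so the points can be chosen one at a time.

*Proof of Theorem 4.2.* Write $\omega(x)=\omega_\uparrow(x,\delta)$ and $\mu=\mu_g$. The function $\omega$ is measurable because envelopes of monotone functions are monotone. Taking $\gamma=(1-t)g$ and $\gamma=(1-t)g+t$ with $t=n^{-1/2}$ shows that $n^{-1/2}/2\le\omega\le1$. Let $\ell$ range over the integer powers of 2 in $[n^{-1/2}/2,2]$. Their number $\Lambda$ is at most $C\log n$.

Fix $\ell$, and put $E=\{\omega<\ell\}$ and $\lambda=16\Lambda M\ell/\theta$. We claim that $e_n\le2\lambda$ on $E$, apart from a set of $\mu$-measure at most $\theta/\Lambda$. This is trivial if $\lambda\ge1$.

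Otherwise, cut $[0,1]$ into at most $2/\lambda$ closed intervals $Q$ with $\mu(Q)\le\lambda$. For $x\in E\cap Q$, let $Q^-=Q\cap[0,x]$ and $Q^+=Q\cap[x,1]$. Discard $x$ if $\mu(E\cap Q^-)<4M\ell$ or $\mu(E\cap Q^+)<4M\ell$. The discarded points have total measure at most $8M\ell\cdot2/\lambda=\theta/\Lambda$.

Let $x$ be a remaining point. The set $g(E\cap Q^-)$ has outer Lebesgue measure at least $4M\ell$. By (P), there are $x_1<\dots<x_M$ in $E\cap Q^-$ such that

$$\phi_i=\max\{0,\ \ell-|g-g(x_i)|\}$$

are bumps ordered in $Q^-$. If $|\beta|=1$, then $g+u_\beta$ is a nondecreasing function of $g$ with the same range, so it belongs to $\mathcal G_\uparrow$. For some $i$, $|u_\beta(x_i)|=\ell>\omega(x_i)$. The definition of $\omega$ now gives $\|Tu_\beta\|>\delta$, which implies (3.2).

By Theorem 3.1, each admissible $h=\gamma-g$ has $h(x')>-\ell$ at some $x'\in Q^-$. Therefore

$$\gamma(x)\ge\gamma(x')>g(x')-\ell\ge g(x)-\lambda-\ell.$$

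The same argument on $Q^+$ gives $\gamma(x)<g(x)+\lambda+\ell$. This proves the claim.

Let $\mathcal E$ be the union of the discarded sets over all $\ell$. For $x\notin\mathcal E$, choose $\ell$ with $\omega(x)<\ell\le2\omega(x)$. Then $e_n(x)\le64\Lambda M\omega(x)/\theta$. □

*Proof of Theorem 4.3.* Write $\omega(x)=\omega_s(x,\delta)$, which is lower semicontinuous. If $F$ has $k$ zeros in an interval $Q\subset I$, then Rolle's theorem gives a zero of each of $F,\dots,F^{(k-1)}$ in $Q$. Consequently,

$$\sup_Q|F|\le[F]_s|Q|^s. \tag{A.7}$$

Fix a nonnegative, unimodal, infinitely differentiable function $\psi$ supported in $(-1,1)$, with maximum $\psi(0)=c_s>0$. Scale it so that $\psi$ and its first $k$ derivatives are at most $1/2$ in absolute value.

Consider the closed intervals $Q$ obtained from $I$ by repeated bisection, including $I$. For each of them, put

$$\ell_Q=\frac{\theta|Q|}{4M},\qquad E_Q=\{x\in Q:\omega(x)<c_s\ell_Q^s\}.$$

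Call $Q$ *resolved* if $E_Q$ has measure at least $\theta|Q|$.

Let $Q$ be resolved. By (P), there are $x_1<\dots<x_M$ in $E_Q$ such that

$$\phi_i(x)=\ell_Q^s\,\psi\big((x-x_i)/\ell_Q\big)$$

are bumps ordered in $Q$. Let $|\beta|=1$. The bounds on $\psi^{(k-1)}$ and $\psi^{(k)}$ give $[u_\beta]_s\le1$. The total variation of $u_\beta$ is at most $M\ell_Q^s\le1$. So $u_\beta\in\mathcal G_s^0$. For some $i$, $|u_\beta(x_i)|=c_s\ell_Q^s>\omega(x_i)$, and hence $\|Tu_\beta\|>\delta$.

Theorem 3.1 now supplies a $\beta$ such that $h+u_\beta$ has at least $k$ zeros in $Q$ for every admissible $h$. Since $[h+u_\beta]_s\le3$, (A.7) gives

$$\sup_Qe_n\le4|Q|^s\quad\text{for every resolved }Q. \tag{A.8}$$

Let $\mathcal Q$ be the family of unresolved intervals all of whose ancestors are resolved. Its members have disjoint interiors. Each $Q\in\mathcal Q$ satisfies $\sup_Qe_n\le C|Q|^s$. This follows from (A.8) applied to the parent of $Q$, or from $e_n\le2$ if $Q=I$. A point of $I$ that lies in no member of $\mathcal Q$ lies in arbitrarily short resolved intervals, so $e_n$ vanishes there.

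Let $\mathcal E=\bigcup_{Q\in\mathcal Q}E_Q$, which has measure at most $\theta|I|$. For $Q\in\mathcal Q$ and $x\in Q\setminus E_Q$,

$$\sup_Qe_n\le C|Q|^s\le C(M/\theta)^s\omega(x). \tag{A.9}$$

This proves (4.2). Now take $\theta=1/2$. Then (A.9) holds for at least half of the points of each $Q\in\mathcal Q$. Hence $\|e_n\|_{L_p(Q)}\le CM^s\|\omega\|_{L_p(Q)}$. Summing $p$th powers over $\mathcal Q$, or taking suprema, proves (4.3). □

*Proof of Corollary 4.4.* For $j\ge2$, apply the bounds on $e_n$ just proved with sample size $2^j$ and $\theta=j^{-2}$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many exceptional sets. For $2^j\le n<2^{j+1}$, we have $e_n\le e_{2^j}$ and $\delta_{2^j}\le C(\log n)^2n^{-1/2}$. Now use (4.1). A second application of the Borel–Cantelli lemma shows that, with probability one, $\Delta_n\le2e_n$ for all large $n$. □

*Proof of Corollary 4.5.* Fix $J$, and put $\lambda=C'\rho_JJ^{1/2}\delta$ for a large constant $C'$. The required bound is trivial if $\lambda>1$ or $J<(k+1)M$.

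Otherwise, each $x\in I$ lies in an interval $Q$ made of $(k+1)M$ cells. Let $\phi_1,\dots,\phi_M$ be $\lambda$ times B-splines in $Q$ whose supports do not overlap. If $|\beta|=1$, then

$$\|Tu_\beta\|\ge c\lambda J^{-1/2}/\rho_J\ge\delta,\qquad[u_\beta]_s\le C\lambda J^s.$$

Theorem 3.1 and (A.7) give

$$e_n(x)\le(2+C\lambda J^s)|Q|^s+\lambda\le CM^s(J^{-s}+\lambda).\qquad\square$$

*Proof of Theorem 4.6.* It suffices to show that every admissible $h$ has $\|Th\|\le2\varepsilon_n^{2/3}$. This is trivial if $\varepsilon_n>1$.

Otherwise, take a finite partition of $\mathbb R$ into intervals with probabilities $p_l>0$, and let $f(l)$ be the cell means of $h(X)$. Positivity of order 2 makes the conditional law of $X$ stochastically increasing across cells. The Jordan decomposition of $h$ then shows that $f$ has total variation at most 2.

For $\eta>0$, group the cells into at most $1+2/\eta$ consecutive blocks on each of which $f$ varies by at most $\eta$. Separating each block mean from the deviations around it gives

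$$\sum_lp_lf(l)^2\le(1+2/\eta)\varepsilon_n^2+\eta^2.$$

With $\eta=\varepsilon_n^{2/3}$, the right side is at most $4\varepsilon_n^{4/3}$. Refine the partition and use martingale convergence. □

*Proof of Theorem 5.1.* We use a random-sign mixture, as in the theory of minimax testing (Ingster and Suslina 2003).

Let $f_0(x,w)=c_0(1+xw)^{r-1}$ be a probability density on $[0,1]^2$. Let $\chi$ be an infinitely differentiable function supported in $(0,1)$, with $\int\chi^2=1$, that is orthogonal to all polynomials of degree less than $r$. Put

$$J=\lfloor n^{1/(25r)}\rfloor,\qquad K=J^9,\qquad\eta=J^2n^{-1/2}.$$

Let $j(l)\in\{0,\dots,J-1\}$ be the residue of $l$ modulo $J$. For $\sigma\in\{-1,1\}^K$, define

$$f_\sigma=f_0+\sum_{l=1}^K\sigma_lq_l,\qquad q_l(x,w)=\eta\,\chi(Kw-l+1)\cos[\pi j(l)x].$$

Let $\mathcal D_n$ consist of $f_0$ and the $f_\sigma$.

*Regularity and positivity.* The $q_l$ have disjoint supports and integrate to zero. The derivatives of $f_\sigma-f_0$ of order at most $r$ in each argument are bounded by

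$$C\eta(JK)^r=CJ^{10r+2}n^{-1/2}\to0.$$

This gives the bounds in (1).

For $p\le r$, divide $\det[f(x_i,w_j)]_{i,j=1}^p$ by the Vandermonde determinants of $x_1<\dots<x_p$ and $w_1<\dots<w_p$. For $f=f_0$, the Cauchy–Binet formula shows that the ratio is at least $c_0^p$. In general, the ratio is a determinant of divided differences of $f$ of order less than $r$ in each argument. It therefore changes by $o(1)$, uniformly, when $f_0$ is replaced by $f_\sigma$. Integrating over ordered intervals shows that every design in $\mathcal D_n$ is positive of order $r$ for large $n$.

*The modulus under $f_\sigma$.* For $u\in\mathcal G_s$, put $\hat u_j=\int_0^1u(x)\cos(\pi jx)\,dx$. The function $\int u(x)f_0(x,w)\,dx$ is a polynomial of degree less than $r$, so it is orthogonal to each $\chi(Kw-l+1)$. Since the density of $W$ is bounded,

$$\|Tu\|^2\ge c\,\eta^2J^{-1}\sum_{j<J}\hat u_j^2.$$

Members of $\mathcal G_s$ are uniformly Lipschitz. Integration by parts and Bessel's inequality therefore give $\sum_{j\ge J}|\hat u_j|\le CJ^{-1/2}$. If $\|Tu\|\le n^{-1/2}$, it follows that

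$$\sup|u|\le C\big(Jn^{-1/2}/\eta+J^{-1/2}\big)\le Cn^{-1/(50r)}.$$

*The width of any band.* Let $Y=\pm1$ with equal probabilities, independently of $(X,W)$. Let $P_0$ and $P_\sigma$ be the laws of the sample under $f_0$ and $f_\sigma$, and let $\bar P$ be the average of the $P_\sigma$. Put $\tau_l=\int q_l^2/f_0\le C\eta^2/K$. For independent uniform $\sigma$ and $\sigma'$,

$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=E\Big(1+\sum_l\sigma_l\sigma_l'\tau_l\Big)^n\le\exp\Big(\frac{n^2}2\sum_l\tau_l^2\Big)\le e^{C/J}.$$

So the total variation distance between $\bar P$ and $P_0$ tends to zero.

Let $u_0\in\mathcal G_s$ be a small nonzero multiple of the Legendre polynomial of degree $r$ on $[0,1]$. Under $f_0$ we have $Tu_0=0$, so (1.1) holds with $g=0$ and also with $g=u_0$. The band must contain both functions with $P_0$-probability at least $1-2\alpha$. For large $n$, it then does so with $P_\sigma$-probability at least $(1-2\alpha)/2$ for some $\sigma$. □

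*Proof of Theorem 6.1.* By Sauer's lemma, $\mathcal A$ selects at most $(n+1)^d$ subsets of the sample. So (A.5) holds with $(n+1)^d$ in place of $(n+1)^2$, which gives coverage.

Put $Z=\pi(W)$, and define $\|\cdot\|_*$ using intervals of $Z$. The corresponding sets belong to $\mathcal A$. The proof of Lemma A.4, with rectangles in $(X,Z)$, therefore gives that lemma with $d^{1/2}\varepsilon_n$ in place of $\varepsilon_n$. Conditional independence gives $E[h(X)\mid W]=E[h(X)\mid Z]$, so the moduli and $\rho_J$ are those of the design $(X,Z)$. The bounds on $e_n$ now apply to that design, with $M\le C\log n$ and $\delta\le Cd^{1/2}\delta_n$. □
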